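# Minimax Regret of Online Linear Quadratic Control with Irrelevant State Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of an unknown linear system with $m$ inputs and $d$ observed state variables, of which only an unknown set of at most $s \ll d$ is relevant for control. The other variables do not respond to the inputs, but their dynamics may be dense, nonlinear, nonstationary, or unstable. This setting includes the partially controllable systems of Efroni, Kakade, Krishnamurthy, and Zhang (2022), for which existing regret bounds are polynomial in $d$. We give a polynomial-time algorithm, Probe-Lasso. Starting from a stabilizing controller, it has regret of order $\sqrt{sm(m+\log d)\,T}$ over $T$ steps, plus an additive term polynomial in $s$, $m$, and $\log(dT)$. Its first phase uses a randomization test to find the variables that respond to the inputs. Its second phase uses the thresholded Lasso to find the variables that drive them, and controls the resulting subsystem. No minimum signal strength is assumed. We also prove a lower bound of order $\sqrt{sm(m+\log(d/s))\,T}$. For $d\ge s^2$, the two bounds determine the minimax rate at constant confidence, including its logarithmic factor.

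## 1 Introduction

The linear quadratic regulator (LQR) is the basic model of reinforcement learning with continuous states and actions. In its online version, a learner controls an unknown linear system along a single trajectory. Its *regret* is the cost that it pays in excess of the optimal controller. Inputs that reveal the dynamics also increase the cost, so the learner must balance exploration and exploitation.

Abbasi-Yadkori and Szepesvári (2011) obtain $\sqrt T$ regret by optimism. Cohen et al. (2019) and Mania et al. (2019) reach this rate in polynomial time, using semidefinite programming and certainty equivalence, respectively. Simchowitz and Foster (2020) show that the optimal regret with $d$ states and $m$ inputs is $\tilde\Theta(\sqrt{m^2dT})$. Cassel et al. (2020) show that $\sqrt T$ regret can be unavoidable even if only the input matrix is unknown. These upper bounds give no information once $d$ exceeds $T$.

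A controller often receives many measurements that have no bearing on its task, and several works use structure to reduce the dependence on $d$. Ibrahimi et al. (2012) obtain regret $\tilde O(d\sqrt T)$ when every row of the system matrices is sparse. Fattahi et al. (2020) learn distributed controllers for sparse systems offline. For finite Markov decision processes, Efroni et al. (2022b) learn with a number of episodes logarithmic in the number of exogenous factors.

The closest work is that of Efroni et al. (2022a), who introduce the *partially controllable* problem (PC-LQ). Up to an unknown permutation of the coordinates, its state and input matrices are
$$
\begin{pmatrix}A_1&A_{12}&0\\0&A_2&0\\0&A_{32}&A_3\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}B_1\\0\\0\end{pmatrix}, \tag{1}
$$
where the first two blocks together have $s$ coordinates. They show that the optimal controller ignores the third block. They learn it from independent one-step samples by estimating and soft-thresholding every entry of (1). Their guarantee requires $A_3$ to be a contraction in $\ell_\infty$. It is logarithmic in $d$ when the sampled states have diagonal covariance, and retains a term polynomial in $d$ for general covariance. Along a trajectory, the states are dependent and their covariance is generally dense, so these results do not provide a regret bound.

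In this paper, we determine the minimax regret of this problem. We are not aware of an earlier regret bound for (1) that is subpolynomial in $d$.

**Contributions.**

1. We design *Probe-Lasso*, which builds a set of variables that is contained in the relevant set with high probability. It needs no model of the irrelevant variables and no bound on their size.
2. We prove that its regret is of order $\sqrt{sm(m+\log(d/\delta))T}$ with probability $1-\delta$, up to a lower-order term (Theorem 4). The main step is a perturbation bound for certainty equivalence on a *proper subset* of the relevant variables (Theorem 3). This bound removes the need to recover the relevant set.
3. We prove a lower bound of order $\sqrt{sm(m+\log(d/s))T}$ (Theorem 5). It holds for stable systems of the form (1) with a known state matrix. Thus, for $d\ge s^2$, arbitrary exogenous variables cost no more in rate than independent autoregressions.

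## 2 Problem Formulation

At time $t=0,1,\dots$, the learner observes $x_t\in\mathbb R^d$, chooses $u_t\in\mathbb R^m$, and pays $\|x_t\|^2+\|u_t\|^2$. There is an unknown set $S\subseteq[d]$ with $|S|\le s\le d$. We write $y_t=(x_t)_S$ for the relevant variables and $z_t=(x_t)_{S^c}$ for the irrelevant ones. The relevant variables satisfy $y_0=0$ and
$$
y_{t+1}=Ay_t+Bu_t+w_t,
$$
where $A$ and $B$ are unknown and the $w_t$ are i.i.d. $\mathcal N(0,W)$.

**Notation:** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|v\|_M^2=v^\top Mv$. A gain $K\in\mathbb R^{m\times d}$ is *supported on* $D$ if its columns outside $D$ vanish. We then identify it with its restriction to $D$, or to any superset of $D$. With $F=A+BK$, let
$$
P_K=\sum_{\ell\ge0}(F^\ell)^\top(I+K^\top K)F^\ell .
$$
We call $K$ *$\gamma$-good* for $(A,B)$ if $P_K\preceq\gamma I$. We write $a\lesssim b$ if $a\le c\kappa^c b$ for an absolute constant $c$, with $\kappa$ as below.

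**Model assumptions:** The learner knows $s$, $T$, a number $\kappa\ge1$, and a gain $K_0$.

- **(A1)** We have $\|A\|,\|B\|\le\kappa$ and $I\preceq W\preceq\kappa I$. The gain $K_0$ is supported on $S$ and is $\kappa$-good.
- **(A2)** We can write $w_t=\xi_t+\zeta_t$, where the process $(z_t,\xi_t,\zeta_t)_{t\ge0}$ is generated independently of the learner's internal randomness. Let $\mathcal G_t=\sigma(z_{\le t},\xi_{<t},\zeta_{<t})$. Then $\zeta_t\sim\mathcal N(0,W-I)$ is independent of $\mathcal G_t$, and $\xi_t\sim\mathcal N(0,I)$ is independent of $(\mathcal G_t,\zeta_t,z_{t+1})$.

An initial stabilizing gain is a standard assumption in online LQR. If $A$ is stable, one can take $K_0=0$, which reveals nothing about $S$. Assumption (A2) allows $z_{t+1}$ to depend arbitrarily on its own past and on all earlier noise. It holds for (1), for every $A_{32}$ and $A_3$, whenever the $d$-dimensional noise is i.i.d. centered Gaussian with covariance at least $I$.

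Let $K_\star$ be the optimal gain for $(A,B)$ and let $P_\star=P_{K_\star}$. We use two classical facts, valid for every stabilizable system:
$$
P_\star\preceq P_K\ \text{ for every stabilizing }K,\qquad K_\star+B^\top P_\star(A+BK_\star)=0. \tag{2}
$$
Every policy pays the same $\|z_t\|^2$. We therefore define the regret and the pseudo-regret by
$$
\mathrm{Reg}_T=\sum_{t<T}\big(\|y_t\|^2+\|u_t\|^2\big)-T\operatorname{tr}(P_\star W),\qquad
R_T=\sum_{t<T}\|u_t-K_\star y_t\|^2_{I+B^\top P_\star B}.
$$
By (2), the $t$-th term of $R_T$ equals $\|y_t\|^2+\|u_t\|^2+\|Ay_t+Bu_t\|_{P_\star}^2-\|y_t\|_{P_\star}^2$. For square-integrable inputs, telescoping gives
$$
\mathbb E[\mathrm{Reg}_T]=\mathbb E[R_T]-\mathbb E\|y_T\|_{P_\star}^2. \tag{3}
$$
Our bounds in probability concern $R_T$, and our bounds in expectation concern $\mathrm{Reg}_T$.

## 3 Our Algorithm: Probe-Lasso

### 3.1 Motivation

A good regression fit does not show that a variable is relevant. Take $d=m=1$ and any deterministic learner. In one instance, $x_{t+1}=x_t/2+u_t+w_t$. In another, $S=\emptyset$ and $z$ is a simulation of that learner on the first instance. The observations have the same law but the optimal inputs differ, so one of the two expected pseudo-regrets is $\Omega(T)$.

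We instead use two rules that do certify relevance:

- A variable that is correlated with the learner's private randomness belongs to $S$.
- A variable that appears in the equation of a member of $S$ belongs to $S$.

Phase 1 applies the first rule and phase 2 applies the second. The principle of maintaining a certified subset of the relevant variables is used by Efroni et al. (2022b) for finite state spaces.

Given $\delta\in(0,1/2)$, set
$$
\gamma=300\kappa^6,\quad L_0=\log\frac{20d}{\delta},\quad L=2\log\frac{20dT}{\delta},\quad q=m+L_0,\quad \rho=5\gamma^2\sqrt{sL},
$$
$$
n=\Big\lceil\sqrt{sqT/m}+C_0\,(sq+s^4L)\Big\rceil. \tag{4}
$$
Here $C_0=c\kappa^c$ for a sufficiently large absolute constant $c$. The implied constants in Theorems 1–3 do not depend on $C_0$.

### 3.2 Phase 1 (Randomization Test)

For $0\le t<2n$, play $u_t=K_0x_t+g_t$ with independent $g_t\sim\mathcal N(0,I_m)$. For $i\in[d]$ and $0\le\ell<n$, compute
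$$
\hat G_{i,\ell}=\frac1n\sum_{t<n}x_{t+\ell+1,i}\,g_t,\qquad
\hat\sigma^2_{i,\ell}=\frac1n\sum_{t<n}x_{t+\ell+1,i}^2 .
$$
The first quantity is the classical correlation estimate of an impulse response (Ljung, 1999). Positive lags are needed because an input may reach a variable only through other variables.

Let $D_0$ consist of the indices of the nonzero columns of $K_0$, together with every $i$ such that
$$
n\|\hat G_{i,\ell}\|^2>3(\ell+1)\,q\,\hat\sigma^2_{i,\ell}\quad\text{for some }\ell<n. \tag{5}
$$
Let $\hat B\in\mathbb R^{d\times m}$ have rows $\hat G_{i,0}^\top$.

### 3.3 Phase 2 (Thresholded Lasso and Certainty Equivalence)

Epoch $j\ge1$ has length $n_j=2^{j-1}n$ and starts at time $t_j=n+n_j$. Let $\mathcal T_j$ be its set of times. Given a gain $K_j$, play
$$
u_t=K_0x_t+v_t,\qquad v_t=(K_j-K_0)x_t\,\mathbf 1\{\|(K_j-K_0)x_t\|\le3\gamma\rho\}. \tag{6}
$$
The indicator only serves to limit the cost on the failure event.

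At the end of the epoch, set $N=n_j$, $\lambda=\gamma^3\sqrt{L/N}$, and
$$
V=\Big\{k\in[d]:\sum_{t\in\mathcal T_j}x_{t,k}^2\le16\gamma^4N\Big\}.
$$
For each $i$ in the current set $D$, solve
$$
\hat\theta_i\in\operatorname*{arg\,min}_{\theta\in\mathbb R^d:\ \theta_{V^c}=0}\ \frac1{2N}\sum_{t\in\mathcal T_j}(x_{t+1,i}-\theta^\top x_t)^2+\lambda\|\theta\|_1, \tag{7}
$$
and add to $D$ every $k$ with $|\hat\theta_{i,k}|>24s\lambda$. Repeat for the new members until $D$ stops growing.

This step is the thresholded Lasso (Zhou, 2009). Ariu et al. (2022) and Yavas and Tan (2023) use it to reduce the dimension of sparse bandit problems. As in those works, we control the selected set through an $\ell_1$ error bound.

### 3.4 Probe-Lasso Algorithm

**Algorithm 1 (Probe-Lasso).** The algorithm stops as soon as time $T$ is reached.

1. Run phase 1. Set $D=D_0$ and $K_1=K_0$.
2. For $j=1,2,\dots$:
   - Play (6) during epoch $j$, and then enlarge $D$ using (7).
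   - Set $\hat F=(\hat\theta_{i,k})_{i,k\in D}$ and $\hat A=\hat F-\hat B_DK_j$, where $\hat B_D$ consists of the rows of $\hat B$ in $D$.
   - Let $K_{j+1}$ be the optimal gain of $(\hat A,\hat B_D)$, padded with zero columns. If $D$ is empty or this pair is not stabilizable, set $K_{j+1}=K_0$.

Besides elementary matrix operations, the algorithm solves at most $d$ Lasso problems and one Riccati equation in each of $O(\log T)$ epochs.

## 4 Main Results

Theorems 1–3 analyze the components of the algorithm, and Theorem 4 combines them. In the analysis, we let the last phase or epoch run to completion, which can only increase the pseudo-regret.

### 4.1 Randomization Test

Let $F_0=A+BK_0$. For $i\in S$, let $G_{i,\ell}^\top$ be row $i$ of $F_0^\ell B$.

**Theorem 1.** *With probability at least $1-\delta/2$, the following hold.*

- *(a) $D_0\subseteq S$ and $\|\hat B_S-B\|_F\lesssim\sqrt{sq/n}$.*
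- *(b) $\|G_{i,\ell}\|\lesssim(\ell+1)\sqrt{q/n}$ for all $i\in S\setminus D_0$ and $\ell\ge0$.*
- *(c) $\|y_{2n}\|\le\rho$ and $R_{2n}\lesssim mn$.*

The proof is in Appendix B.

### 4.2 Thresholded Lasso along a Trajectory

Call epoch $j$ *regular* if, at its start, $D\subseteq S$, the gain $K_j$ is supported on $D$ and is $\gamma$-good, and $\|y_{t_j}\|\le\rho$.

**Theorem 2.** *Fix $j$ with $t_j<T$. Outside an event of probability at most $9d^2Te^{-L}$, if epoch $j$ is regular, then the following hold with $F=A+BK_j$.*

- *(a) $u_t=K_jy_t$ throughout the epoch, $\|y_{t_{j+1}}\|\le\rho$, and*
$$\sum_{t\in\mathcal T_j}\|u_t-K_\star y_t\|^2\le16\gamma^4n_j\|K_j-K_\star\|_F^2.$$
- *(b) The enlarged set $D$ is contained in $S$, and*
$$\|\hat F-F_{DD}\|_F+\|A_{D,S\setminus D}\|_F\lesssim s^2\sqrt{L/n_j}.$$

The Gram matrix of the irrelevant variables may be singular. The proof in Appendix C shows that the noise $\xi_t$ alone supplies the compatibility condition needed by the Lasso.

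### 4.3 Certainty Equivalence on a Subset of the Variables

The set $D$ may never reach $S$. The omitted variables still incur cost, and they may be strongly driven by the selected ones. The next result shows that they can nevertheless be ignored.

**Theorem 3.** *Let $K_0$ be supported on $D\subseteq S$, and let $U=S\setminus D$. Suppose that*
$$
\|\hat A-A_{DD}\|_F+\|A_{DU}\|_F+\|\hat B_D-B_D\|_F\le\epsilon,\qquad
\|(F_0^\ell B)_U\|_F\le(\ell+1)\epsilon\quad\forall\ell\ge0,
$$
*where $\epsilon\le1/C_1$ for a suitable $C_1\lesssim1$. Then $(\hat A,\hat B_D)$ is stabilizable. Its optimal gain $K$, padded with zeros, is $\gamma$-good for $(A,B)$ and satisfies $\|K-K_\star\|_F\lesssim\epsilon$.*

The block $A_{UD}$ need not be small. If $D=\emptyset$, we read $K=0$. The proof is in Appendix D.

### 4.4 Upper Bound on the Regret of Probe-Lasso

**Theorem 4.** *Under (A1) and (A2), with probability at least $1-\delta$, Algorithm 1 satisfies*
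$$
R_T\lesssim\sqrt{sm\Big(m+\log\frac d\delta\Big)T}+s^4\Big(m+\log\frac{dT}\delta\Big)^2 .
$$

*Proof.* The conclusions of Theorem 1, and of Theorem 2 for all epochs, hold together with probability at least $1-\delta/2-9d^2T^2e^{-L}\ge1-\delta$. We work on this event.

Epoch 1 is regular by Theorem 1. Suppose that epoch $j$ is regular. By Theorem 2(b), the enlarged set satisfies $D_0\subseteq D\subseteq S$. Moreover,
$$
\hat A-A_{DD}=(\hat F-F_{DD})-(\hat B_D-B_D)K_j,\qquad \|K_j\|\le\sqrt\gamma .
$$
Theorems 1(a), 1(b), and 2(b) therefore give the hypotheses of Theorem 3 with
$$
\epsilon_j\lesssim\sqrt{sq/n}+s^2\sqrt{L/n_j}.
$$
By (4), $\epsilon_j\le1/C_1$ when $C_0$ is large enough. Hence $K_{j+1}$ is $\gamma$-good and $\|K_{j+1}-K_\star\|_F\lesssim\epsilon_j$. Together with Theorem 2(a), this makes epoch $j+1$ regular.

We have $\|I+B^\top P_\star B\|\lesssim1$ and $\|K_0-K_\star\|_F^2\le4\kappa m$. Thus phase 1 and epoch 1 contribute $\lesssim mn$ to $R_T$. There are $O(L)$ epochs, and their total length is at most $2T$. It follows that
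$$
R_T\lesssim mn+\sum_jn_{j+1}\epsilon_j^2\lesssim mn+\frac{sqT}{n}+s^4L^2 .
$$
Substituting (4), which balances the first two terms, proves the claim. ∎

**Corollary 1.** *For $T\ge2$ and $\delta=T^{-2}$, Algorithm 1 satisfies*
$$
\mathbb E[\mathrm{Reg}_T]\lesssim\sqrt{sm\,(m+\log(dT))\,T}+s^4(m+\log(dT))^2 .
$$

The proof is in Appendix E. It requires no moments of $z_t$.

### 4.5 Lower Bound

Consider the systems
$$
x_{t+1}=\tfrac12x_t+Bu_t+w_t,\qquad x_0=0,\quad w_t\sim\mathcal N(0,I_d), \tag{8}
$$
where $B\in\mathbb R^{d\times m}$ has at most $s$ nonzero rows and $\|B\|_F\le1/10$. They have the form (1). With $S$ the set of nonzero rows, they satisfy (A1) and (A2) for $\kappa=2$ and $K_0=0$.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $1\le s\le d$, $\Psi=sm(m+\log(d/s))$, and $T\ge C\Psi$. For every algorithm, some system (8) satisfies*
$$
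\mathbb P\big[R_T>c\sqrt{\Psi T}\big]>0.01\qquad\text{and}\qquad\mathbb E[\mathrm{Reg}_T]\ge c\sqrt{\Psi T}.
$$

The proof is in Appendix F. The term $m\sqrt{sT}$ corresponds to the bound of Simchowitz and Foster (2020). The additional term is the cost of locating the relevant variables.

Fix $\kappa\ge2$, and let $d\ge s^2$ and $T\ge Cs^7(m+\log(dT))^4$. Theorems 4 and 5 show that the minimax pseudo-regret at confidence $0.99$ is
$$
\Theta\Big(\sqrt{sm\,(m+\log d)\,T}\Big).
$$
If also $\log T=O(\log d)$, then Corollary 1 shows that the minimax expected regret has the same order. This includes the high-dimensional case $d\ge T$.

## 5 Conclusion

We have determined the minimax regret rate of online LQR with many irrelevant state variables, and attained it in polynomial time. Not knowing the relevant set changes the rate from $\sqrt{sm^2T}$ to $\sqrt{sm(m+\log d)T}$, regardless of the dynamics of the irrelevant variables.

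Some gaps remain. For $d<s^2$, the leading terms of Theorems 4 and 5 can differ by a factor of order $\sqrt{\log s}$. We have not optimized the additive term or the dependence on $\kappa$. Our results also assume an initial stabilizing gain, and we leave open the cost of finding one in this model.

## Appendix A: Auxiliary Results

Let $\omega$ be a standard Gaussian vector, and let $x\ge1$. We use the following bounds.

- **(G1)** With probability at least $1-e^{-x}$, $\|M\omega\|^2\le2\|M\|_F^2+3\|M\|^2x$ (Laurent and Massart, 2000).
- **(G2)** With probability at least $1-e^{-x}$, $|\omega^\top H\omega-\operatorname{tr}H|\le c(\|H\|_F\sqrt x+\|H\|x)$, where $c$ is absolute (Rudelson and Vershynin, 2013).
- **(G3)** With probability at least $1-2e^{-x}$, all singular values of a standard Gaussian $N\times k$ matrix, $N\ge k$, lie within $\sqrt k+\sqrt{2x}$ of $\sqrt N$ (Davidson and Szarek, 2001).
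- **(G4)** Let $a_t$ be predictable and let $\eta_t$ be conditionally $\mathcal N(0,\sigma^2)$. For fixed $r>0$,
$$\mathbb P\Big[\big|\textstyle\sum_t a_t\eta_t\big|>\sigma r\sqrt{2x}\ \text{ and }\ \sum_t a_t^2\le r^2\Big]\le2e^{-x}.$$

The last bound is Markov's inequality for $\exp(\mu\sum a_t\eta_t-\mu^2\sigma^2\sum a_t^2/2)$ with $\mu=\pm\sqrt{2x}/(\sigma r)$.

**Lemma 1.** *Let $K$ be $\beta$-good for $(A,B)$, and let $F=A+BK$.*

- *(a) $\|K\|^2\le\beta$, $\ \|F^\ell\|^2\le\beta(1-1/\beta)^\ell$, and $\sum_\ell\|F^\ell\|\le2\beta^{3/2}$.*
- *(b) If $\bar F=\bar A+\bar BK$ satisfies $\|\bar F-F\|\le1/(6\beta)$, then $K$ is $2\beta$-good for $(\bar A,\bar B)$.*

*Proof.* The matrix $P=P_K$ satisfies $P=I+K^\top K+F^\top PF$. Hence $I+K^\top K\preceq\beta I$ and $F^\top PF\preceq(1-1/\beta)P$, which give (a).

For (b), let $\eta=\|\bar F-F\|$. Since $\|P^{1/2}F\|\le\sqrt\beta$,
$$\bar F^\top P\bar F\preceq F^\top PF+\beta(2\eta+\eta^2)I\preceq F^\top PF+\tfrac12I.$$
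Thus $P-\bar F^\top P\bar F\succeq\frac12(I+K^\top K)$. Summing along the powers of $\bar F$ proves (b). ∎

## Appendix B: Proof of Theorem 1

*Irrelevant variables.* Let $i\notin S$, and condition on the whole process $z$, which is independent of $(g_t)$. Then $\sqrt n\,\hat G_{i,\ell}\sim\mathcal N(0,\hat\sigma^2_{i,\ell}I_m)$. By (G1), the inequality in (5) holds at lag $\ell$ with probability at most $e^{-(\ell+1)L_0}$.

*Relevant variables.* Let $\omega$ collect $g_t$ and $W^{-1/2}w_t$ for $t<2n$. By Lemma 1(a) and Young's convolution inequality, the linear map $\omega\mapsto(y_t)_{t\le2n}$ has norm at most $2\kappa^{3/2}\sqrt{\kappa^2+\kappa}\le\gamma^2$.

Fix $i\in S$, $\ell<n$, and a unit vector $v\in\mathbb R^m$. Write $(x_{t+\ell+1,i})_{t<n}=M\omega$ and $(v^\top g_t)_{t<n}=M_v\omega$. Then
$$nv^\top\hat G_{i,\ell}=\omega^\top M^\top M_v\,\omega.$$
This form has mean $nv^\top G_{i,\ell}$, and its matrix has rank at most $n$ and norm at most $\gamma^2$. Apply (G2) with $x=2(\ell+1)q$ on a $1/2$-net of the unit sphere of size at most $5^m$. Apply (G1) to $M\omega$ with $x=(\ell+1)L_0$. Since $n\ge q$, with probability at least $1-2e^{-(\ell+1)L_0}$,
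$$
\|\hat G_{i,\ell}-G_{i,\ell}\|\lesssim(\ell+1)\sqrt{q/n},\qquad\hat\sigma_{i,\ell}^2\le5\gamma^4(\ell+1). \tag{9}
$$

Summed over all $i$ and $\ell$, the failure probabilities are at most $4de^{-L_0}=\delta/5$. Part (a) follows, using (9) at $\ell=0$. For $i\in S\setminus D_0$ and $\ell<n$, part (b) follows from (9) and the failure of (5). For $\ell\ge n$, it follows from $\|F_0^\ell B\|\le\kappa^{3/2}$.

Finally, (G1) gives $\|y_{2n}\|^2\le\gamma^4(2s+3L)\le\rho^2$. The vector $(u_t-K_\star y_t)_{t<2n}\in\mathbb R^{2nm}$ is the image of $\omega$ under a linear map of norm $\lesssim1$. Hence (G1) also gives $R_{2n}\lesssim nm+L\lesssim nm$. These two bounds fail with probability at most $2e^{-L}\le\delta/5$. ∎

## Appendix C: Proof of Theorem 2

Let $\mathcal F_t$ be generated by $\mathcal G_t$ and all of the learner's randomness, and let $\mathcal F_t^+=\sigma(\mathcal F_t,\zeta_t,z_{t+1})$. By (A2), $w_t$ is independent of $\mathcal F_t$, and $\xi_t$ is independent of $\mathcal F_t^+$. Write $N=n_j$, so that $C_0s^4L\le N\le T$.

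**Step 1: the trajectory.** Regularity is $\mathcal F_{t_j}$-measurable. Condition on $\mathcal F_{t_j}$ and assume that the epoch is regular. Define $\tilde y_0=0$ and $\tilde y_{r+1}=F\tilde y_r+w_{t_j+r}$. The sequence $(\tilde y_r)_{r\le N}$ is the image of a standard Gaussian vector under a linear map of norm at most $2\gamma^{3/2}\sqrt\kappa\le\gamma^2$. By (G1), except with probability $Ne^{-L}$, we have $\|\tilde y_r\|\le\rho/2$ for all $r\le N$.

On this event, $\|F^ry_{t_j}+\tilde y_r\|\le\frac32\sqrt\gamma\rho$. Since $\|K_j-K_0\|\le2\sqrt\gamma$, induction on $r$ shows that the indicator in (6) equals one and that $y_{t_j+r}=F^ry_{t_j}+\tilde y_r$. Lemma 1(a) gives $\|F^N\|\le1/2$, so $\|y_{t_{j+1}}\|\le\rho$.

For a fixed matrix $H$, (G1) gives $\sum_{r<N}\|H\tilde y_r\|^2\le5\gamma^4N\|H\|_F^2$, except with probability $e^{-L}$. Also,
$$\sum_r\|HF^ry_{t_j}\|^2\le\gamma\rho^2\|H\|^2\le\gamma^4N\|H\|_F^2.$$
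Therefore $\sum_{t\in\mathcal T_j}\|Hy_t\|^2\le12\gamma^4N\|H\|_F^2$. Taking $H=K_j-K_\star$ completes part (a). Taking $H=e_k^\top$ for each $k\in S$ shows that $S\subseteq V$.

**Step 2: the noise terms.** Write $x_t=p_t+\xi_{t-1}$, with $\xi_{t-1}$ padded by zeros outside $S$. Then $p_t$ is $\mathcal F_{t-1}^+$-measurable. Let $X$ and $\Xi$ have rows $x_t^\top$ and (unpadded) $\xi_{t-1}^\top$ for $t\in\mathcal T_j$.

The interval $\mathcal T_j$ is deterministic, and we apply the following bounds without conditioning. By (G3), $\frac34NI\preceq\Xi^\top\Xi\preceq4NI$, except with probability $2e^{-L}$. On this event, $\sum_tp_{t,k}^2\le25\gamma^4N$ for every $k\in V$. Apply (G4) to each pair $(i,k)\in S\times[d]$, once for each filtration. Outside a further event of probability $4sde^{-L}$, all $i\in S$ and $k\in V$ satisfy
$$
\Big|\sum_{t\in\mathcal T_j}w_{t,i}x_{t,k}\Big|\le4\gamma^2\sqrt{2\kappa NL}\le\frac{\lambda N}2,\qquad
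\Big|\sum_{t\in\mathcal T_j}\xi_{t-1,i}\,p_{t,k}\Big|\le5\gamma^2\sqrt{2NL}\le\lambda N. \tag{10}
$$
The total failure probability is at most $(N+s+3+4sd)e^{-L}\le9d^2Te^{-L}$.

**Step 3: the Lasso error.** We follow the standard argument under a compatibility condition (Bühlmann and van de Geer, 2011, Ch. 6). Fix $i\in S$. Let $\theta_i$ be row $i$ of $F$, padded with zeros, so that $x_{t+1,i}=\theta_i^\top x_t+w_{t,i}$. Since $S\subseteq V$, the vector $\theta_i$ is feasible in (7). With $\Delta=\hat\theta_i-\theta_i$, optimality and the first bound in (10) give
$$
\frac1{2N}\|X\Delta\|^2\le\frac\lambda2\big(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big). \tag{11}
$$
In particular, $\|\Delta\|_1\le4\|\Delta_S\|_1\le4\sqrt s\|\Delta_S\|$.

Expand $x_t=p_t+\xi_{t-1}$, discard $\sum_t(p_t^\top\Delta)^2$, and use the second bound in (10). This gives
$$
\frac1N\|X\Delta\|^2\ge\frac34\|\Delta_S\|^2-2\lambda\|\Delta_S\|_1\|\Delta\|_1\ge\Big(\frac34-8s\lambda\Big)\|\Delta_S\|^2\ge\frac12\|\Delta_S\|^2,
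$$
where $s\lambda\le1/32$ by (4). Combining this with (11) yields $\|\Delta_S\|\le6\lambda\sqrt s$. Hence
$$
\|\hat\theta_i-\theta_i\|_1\le24s\lambda\qquad\text{for every }i\in S. \tag{12}
$$

**Step 4: thresholding.** By (12), a row $i\in S$ never adds an index outside $S$. Induction on the additions gives $D\subseteq S$.

When $D$ stops growing, (12) implies $|F_{ik}|\le48s\lambda$ for all $i\in D$ and $k\in S\setminus D$. For such $k$ we have $F_{ik}=A_{ik}$, because $K_j$ is supported on $D$. Thus $\|A_{D,S\setminus D}\|_F\le48s^2\lambda$. Finally, (12) gives $\|\hat F-F_{DD}\|_F\le24s^{3/2}\lambda$. This proves (b). ∎

## Appendix D: Proof of Theorem 3

We compare $(A,B)$ with a system that uses the estimated rows on $D$ and the true rows on $U$:
$$
\bar A=\begin{pmatrix}\hat A&0\\A_{UD}&A_{UU}\end{pmatrix},\qquad\bar B=\begin{pmatrix}\hat B_D\\B_U\end{pmatrix}.
$$
By assumption, $\|\bar A-A\|_F+\|\bar B-B\|_F\le\epsilon$.

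**Step 1: stability.** By Lemma 1(b), $K_0$ is $2\kappa$-good for $(\bar A,\bar B)$. Since $K_0$ is supported on $D$, this closed loop is block triangular, which has two consequences.

- The gain $K_0$ is $2\kappa$-good for $(\hat A,\hat B_D)$. Hence this pair is stabilizable, and by (2), $K$ is $2\kappa$-good for it.
- Starting from states supported on $U$ shows that $\sum_\ell(A_{UU}^\ell)^\top A_{UU}^\ell\preceq2\kappa I$. Hence $\sum_\ell\|A_{UU}^\ell\|\le2(2\kappa)^{3/2}$ by Lemma 1(a).

Run $K$ without noise on $(\bar A,\bar B)$. Write $(a_t,b_t)$ for the components of the state on $D$ and $U$. Then
$$\sum_t(\|a_t\|^2+\|u_t\|^2)\le2\kappa\|a_0\|^2,\qquad b_{t+1}=A_{UU}b_t+(A_{UD}a_t+B_Uu_t).$$
The sequence in parentheses has squared $\ell_2$ norm at most $4\kappa^3\|a_0\|^2$. Young's inequality gives
$$
\Big(\sum_t\|b_t\|^2\Big)^{1/2}\le\sqrt{2\kappa}\,\|b_0\|+\sqrt{128}\,\kappa^3\|a_0\|.
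$$
Thus $K$ is $132\kappa^6$-good for $(\bar A,\bar B)$. By Lemma 1(b) again, it is $\gamma$-good for $(A,B)$.

**Step 2: approximate stationarity.** Let $F=A+BK$ and $\bar F=\bar A+\bar BK$. We bound
$$
E=K+B^\top P_KF=K+\sum_{\ell\ge0}(F^\ell B)^\top(I+K^\top K)F^{\ell+1}.
$$
Let $\Pi_D$ and $\Pi_U$ be the coordinate projections, and let $M=\Pi_D+K^\top K$. Since $\bar F$ is block triangular, the identity in (2) for $(\hat A,\hat B_D)$ can be written as
$$0=K+\sum_{\ell\ge0}(\bar F^\ell\bar B)^\top M\bar F^{\ell+1}.$$
Subtracting gives
$$
E=\sum_{\ell\ge0}\Big[(F^\ell B)^\top MF^{\ell+1}-(\bar F^\ell\bar B)^\top M\bar F^{\ell+1}\Big]+\sum_{\ell\ge0}(\Pi_UF^\ell B)^\top F^{\ell+1}. \tag{13}
$$
The identity $\bar F^\ell-F^\ell=\sum_{k<\ell}\bar F^{\ell-1-k}(\bar F-F)F^k$ and Lemma 1(a) give $\sum_\ell\|\bar F^\ell-F^\ell\|_F\lesssim\epsilon$. Replacing one factor at a time then bounds the Frobenius norm of the first sum in (13) by $\lesssim\epsilon$.

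For the second sum, we transfer the impulse response bound from $K_0$ to $K$. Since $F-F_0=B(K-K_0)$,
$$
\Pi_UF^\ell B=\Pi_UF_0^\ell B+\sum_{k<\ell}\big(\Pi_UF_0^{\ell-1-k}B\big)(K-K_0)F^kB .
$$
Each term begins with a factor of Frobenius norm at most $(\ell+1)\epsilon$. Since $\sum_k\|F^k\|\lesssim1$, we get $\|\Pi_UF^\ell B\|_F\lesssim(\ell+1)\epsilon$. Also $\sum_\ell(\ell+1)\|F^{\ell+1}\|\lesssim1$. We conclude that $\|E\|_F\lesssim\epsilon$.

**Step 3: distance to the optimum.** We use the cost-difference identity of Fazel et al. (2018). Let $\Delta=K_\star-K$ and $F_\star=A+BK_\star$. Direct expansion gives
$$
\Gamma:=I+K_\star^\top K_\star+F_\star^\top P_KF_\star-P_K=\Delta^\top E+E^\top\Delta+\Delta^\top(I+B^\top P_KB)\Delta .
$$
Telescoping gives $P_\star-P_K=\sum_\ell(F_\star^\ell)^\top\Gamma F_\star^\ell$.

Let $\Sigma=\sum_\ell F_\star^\ell(F_\star^\ell)^\top$. Since $K_\star$ is $\kappa$-good, $I\preceq\Sigma\preceq\kappa^2I$. Taking traces and using (2),
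$$
0\ge\operatorname{tr}(\Sigma\Gamma)\ge\|\Delta\Sigma^{1/2}\|_F^2-2\|\Delta\Sigma^{1/2}\|_F\|E\Sigma^{1/2}\|_F .
$$
Therefore $\|\Delta\|_F\le2\kappa\|E\|_F\lesssim\epsilon$. ∎

## Appendix E: Proof of Corollary 1

On every sample path, $y_{t+1}=F_0y_t+Bv_t+w_t$. Here $v_t=g_t$ in phase 1, and $\|v_t\|\le3\gamma\rho$ in phase 2. By Minkowski's inequality and Lemma 1(a), the $L^4$ norms of $\|y_t\|$ and $\|u_t\|$ are $\lesssim\sqrt{m+sL}$. Hence $(\mathbb E R_T^2)^{1/2}\lesssim T(m+sL)$.

By the Cauchy–Schwarz inequality, the failure event of Theorem 4 contributes $\lesssim T(m+sL)\sqrt\delta=m+sL$ to $\mathbb E R_T$. The claim follows from (3). ∎

## Appendix F: Proof of Theorem 5

As in Simchowitz and Foster (2020), we show that small regret forces both low input energy and accurate estimation. Following Cassel et al. (2020), we work near $B=0$. We then show that the two requirements are incompatible, by combining Assouad's method with a stopped version of the second-moment method (Ingster and Suslina, 2003).

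### F.1 The Optimal Gain

Let $K(B)\in\mathbb R^{m\times d}$ be the optimal gain of (8). The singular value decomposition of $B$ splits the problem into scalar ones. For a singular value $\sigma$, the Riccati equation is
$$p=1+\frac{p}{4(1+\sigma^2p)}.$$
The gain is $-2\sigma(p-1)$, and the closed-loop coefficient lies in $(0,1/2]$. The equation gives $1\le p\le4/3$ and $p\ge1+(p-\sigma^2p^2)/4$, so $p\ge4/3-\sigma^2$. For $\|B\|_F\le r$, it follows that
$$
\|K(B)\|_F\le\tfrac23r,\qquad\|K(B)+\tfrac23B^\top\|_F\le2r^3. \tag{14}
$$
We also have $R_T\ge\sum_{t<T}\|u_t-K(B)x_t\|^2$.

### F.2 Consequences of Small Regret

**Lemma 2.** *Let $\mathcal B$ be a finite family of systems (8) with $\|B\|_F\le r\le1/10$, and let $T\ge1+288\log(100|\mathcal B|)$. Suppose that $\mathbb P_B[R_T>10^{-6}Tr^2]\le0.01$ for all $B\in\mathcal B$. Then there is an estimator $\tilde B\in\mathcal B$ such that, for all $B\in\mathcal B$, with $\mathbb P_B$-probability at least $0.97$,*
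$$
\sum_{t<T}\|u_t\|^2\le500\,Tr^2\qquad\text{and}\qquad\|\tilde B-B\|_F\le r/10. \tag{15}
$$

*Proof.* Norms of sequences below are $\ell_2$ norms over $t<T$. Let $x^0$ be the trajectory with the same noise and zero inputs. Then $\|x-x^0\|\le2r\|u\|$, so
$$\|u\|\le\sqrt{R_T}+\|K(B)x^0\|+2r^2\|u\|.$$
By (14), $\mathbb E\|K(B)x^0\|^2\le Tr^2$. Thus $\|K(B)x^0\|\le10r\sqrt T$ with probability at least $0.99$. Together with the regret bound, this gives the first inequality in (15).

Fix $B'\in\mathcal B$ and let $H=K(B')-K(B)$. For $t\ge1$, the vector $Hx_t$ is conditionally Gaussian with covariance $HH^\top$. Hence $Z=\|Hx_t\|^2$ satisfies $\mathbb EZ\ge\|H\|_F^2$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$, conditionally on the past. By the Paley–Zygmund inequality, $Z\ge\|H\|_F^2/2$ with conditional probability at least $1/12$.

By the Azuma–Hoeffding inequality, this occurs at least $(T-1)/24$ times, except with probability $e^{-(T-1)/288}$. A union bound shows that, with probability at least $0.99$,
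$$
\sum_{t<T}\|(K(B')-K(B))x_t\|^2\ge\frac T{96}\|K(B')-K(B)\|_F^2\qquad\forall B'\in\mathcal B .
$$
Let $\tilde B$ minimize $\sum_t\|u_t-K(B')x_t\|^2$ over $B'\in\mathcal B$. For $B'=\tilde B$, the left side above is at most $4R_T$. Hence $\|K(\tilde B)-K(B)\|_F\le0.02\,r$. By (14), $\|\tilde B-B\|_F\le\frac32(0.02\,r+4r^3)\le r/10$. ∎

### F.3 A Testing Bound for Adaptive Inputs

**Lemma 3.** *Fix $B$, a column $j$, a nonempty set of rows $I$, and $\beta>0$. Define*
$$\bar{\mathbb P}=\frac1{|I|}\sum_{i\in I}\mathbb P_{B+\beta e_ie_j^\top},\qquad h=\log\Big(1+\frac{|I|}4\Big),\qquad\mathcal H=\Big\{\beta^2\sum_{t<T}u_{t,j}^2\le h\Big\}.$$
*Every event $\mathcal A$ of the observed trajectory satisfies $\bar{\mathbb P}[\mathcal A]\ge\mathbb P_B[\mathcal A]-\mathbb P_B[\mathcal H^c]-1/4$.*

*Proof.* Work under $\mathbb P_B$. Let $a_t=\beta u_{t,j}\mathbf 1\{\beta^2\sum_{k\le t}u_{k,j}^2\le h\}$, so that $\sum_ta_t^2\le h$. Define
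$$\Lambda_i=\exp\Big(\sum_{t<T}\big(a_tw_{t,i}-a_t^2/2\big)\Big).$$
On $\mathcal H$, this is the likelihood ratio of $\mathbb P_{B+\beta e_ie_j^\top}$ with respect to $\mathbb P_B$.

The noise coordinates are independent. Successive conditioning therefore gives $\mathbb E\Lambda_i=1$, $\mathbb E\Lambda_i^2\le e^h$, and $\mathbb E[\Lambda_i\Lambda_{i'}]=1$ for $i\ne i'$. Thus the average $\bar\Lambda$ has mean one and variance at most $(e^h-1)/|I|=1/4$. Hence $\mathbb E(1-\bar\Lambda)_+=\frac12\mathbb E|\bar\Lambda-1|\le1/4$, and
$$\bar{\mathbb P}[\mathcal A]\ge\mathbb E[\bar\Lambda\mathbf 1_{\mathcal A\cap\mathcal H}]\ge\mathbb P_B[\mathcal A\cap\mathcal H]-1/4.\qquad∎$$

### F.4 Completing the Proof

We use two priors on $B$. Each has $M$ disjoint *cells* of entries, and each cell is independently *on* with probability $1/2$. A cell that is on has one uniformly chosen entry equal to $\beta$. All other entries of $B$ are zero.

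- **Prior 1.** The cells are the $M=sm$ individual entries of the first $s$ rows, and $h=\log(5/4)$.
- **Prior 2.** The cells are the $M=s$ sets $I_b\times[m]$, where $I_1,\dots,I_s$ are disjoint sets of $\lfloor d/s\rfloor$ rows. Here $h=\log(1+\lfloor d/s\rfloor/4)\ge\frac14\log(d/s)$.

Both priors produce at most $s$ nonzero rows. Choose the one with the larger value of $Mh$, so that $Mmh$ is within absolute constant factors of $\Psi$. Let $\mathcal B$ be its support, and set
$$
r^4=\frac{Mmh}{2000\,T},\qquad\beta^2=\frac{r^2}M .
$$
Then $\|B\|_F\le r$ on $\mathcal B$, and $\log|\mathcal B|=O(\Psi)$. For $T\ge C\Psi$, the conditions on $r$ and $T$ in Lemma 2 hold.

Suppose, for contradiction, that $\mathbb P_B[R_T>10^{-6}Tr^2]\le0.01$ for all $B\in\mathcal B$. Draw $B$ from the prior. Independently draw a uniform cell, and a uniform column $j$ among the columns of that cell. Then $j$ is uniform on $[m]$ and independent of the trajectory. By (15) and Markov's inequality,
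$$
\mathbb P[\mathcal H^c]\le0.03+\frac{500\,\beta^2Tr^2}{mh}=0.28 .
$$
The chosen cell is off with probability $1/2$, so $\mathbb P[\mathcal H^c\mid\text{off}]\le0.56$.

Let $\mathcal A$ be the event that the chosen cell is off in $\tilde B$. Each cell whose status differs in $B$ and $\tilde B$ contributes $\beta^2$ to $\|\tilde B-B\|_F^2$. When (15) holds, at most $M/100$ cells differ in this way. The status of the chosen cell is therefore wrong with probability at most $0.04$, which gives
$$
\mathbb P[\mathcal A\mid\text{off}]-\mathbb P[\mathcal A\mid\text{on}]\ge0.92 .
$$
On the other hand, apply Lemma 3 with $I$ the rows of the chosen cell. Averaging over the cell, the column $j$, and the contents of the other cells gives
$$
\mathbb P[\mathcal A\mid\text{off}]-\mathbb P[\mathcal A\mid\text{on}]\le0.56+0.25=0.81 .
$$
This is a contradiction. Hence some $B\in\mathcal B$ has $\mathbb P_B[R_T>10^{-6}Tr^2]>0.01$. Since $Tr^2=\sqrt{MmhT/2000}$, the first claim follows.

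For the second claim, we may assume that the inputs are square-integrable, since otherwise the expected regret is infinite. We have
$$y_T=\sum_{t<T}F_\star^{T-1-t}\big(w_t+B(u_t-K_\star y_t)\big)_S,\qquad\|F_\star\|\le\tfrac12,\qquad\|P_\star\|\le\tfrac43 .$$
Thus $\mathbb E\|y_T\|_{P_\star}^2\le4s+4r^2\,\mathbb ER_T$. By (3),
$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac12\mathbb ER_T-4s\ge\tfrac12\cdot10^{-8}\,Tr^2-4s.$$
For $T\ge C\Psi$ with $C$ large enough, this is at least $c\sqrt{\Psi T}$. ∎
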